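\documentclass[english,prl,twocolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Sharp signal to noise bounds for stochastic resonance at arbitrary amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the signal to noise ratio (SNR) beyond linear response. If a harmonic signal acts only through Kramers rates, with modulation depth $\alpha$ and $\nu$ activations per unit time, then $\text{SNR}\le2\pi\alpha^2\nu$, whatever the memory of the system. This is four times the linear response limit, and the factor is optimal for every $\alpha>0$. To show this we derive the resonance line of a non Markovian three state model for excitable systems in the limit of long, nearly regular excursions. For fixed waiting times its peak equals the bound. For a periodic signal in additive Gaussian white noise we determine the supremum of the SNR gain over all systems. It is $2$ for a harmonic signal, and it is finite exactly when the waveform has a square integrable derivative.
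\end{abstract}

\maketitle

A nonlinear system may follow a periodic signal best when it is also exposed to some noise. This effect, stochastic resonance (SR), is usually measured by the signal to noise ratio (SNR) of the output \cite{gammaitoni}. Its theory is well developed for weak signals. At low noise, however, even a subthreshold signal is not weak, and one would like to know how far the SNR can then exceed the limits of linear response.

For excitable systems Prager and Schimansky-Geier \cite{prager} replaced the two state theory of \cite{mcnamara} by a non Markovian three state model. For fixed firing and refractory times they found, to lowest order in the amplitude, an SNR that does not depend on frequency. Its value is the largest that recent kinetic bounds on linear response allow \cite{zheng}. They also gave a matching condition between the mean cycle time and the signal period, which leaves no trace in this SNR. At finite amplitude the firing rate \cite{deger} and the phase diffusion \cite{prager05} of such models have been calculated, and a frequency optimum of the SNR has been found numerically for an integrate and fire neuron \cite{plesser}. Bounds for strong static perturbations are given in \cite{bao}.

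A parallel question concerns the gain, the output SNR divided by the SNR of an input that consists of a signal and white noise. In linear response the gain is at most one \cite{dykman,casado,duan}. It can exceed one for strong harmonic signals \cite{hanggi} and becomes much larger for rectangular pulses \cite{gingl,casado}. A band-pass limiter is known to approach the value two \cite{davenport}. To our knowledge the largest possible SNR at finite amplitude has not been determined in either setting.

In this paper we determine it in both. A system with harmonically modulated Kramers rates can exceed the linear response limit at most by a factor four. The three state model with fixed waiting times reaches this factor at the matching condition, in the limit of long excursions and at any fixed amplitude. Its flat SNR thus turns into a ``bona fide'' resonance \cite{bonafide}, whose limiting line shape we calculate. For Gaussian white noise we obtain the best possible gain for every waveform.

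The upper bounds use the Cram\'er-Rao argument that underlies fluctuation-response inequalities \cite{dechant,zheng}, with the partial integration of van Trees \cite{trees}. That argument controls only derivatives of the response. It applies here because the derivative with respect to the \emph{phase} of the signal is, up to a factor $i$, the full nonlinear response.

The model of \cite{prager} passes cyclically through a rest state 1, a firing state 2 and a refractory state 3. The times spent in states 2 and 3 are drawn independently from given distributions. The output $x(t)$ is $x_1$ in state 2 and $x_0\ne x_1$ otherwise. Only the escape from state 1 feels the signal. Its rate is $r_0\exp(-\alpha\cos\theta_t)$, where $\theta_t=\Omega t+\phi$ and $\alpha$ is the signal amplitude divided by the noise strength.

More generally, we call a system \emph{activated} if the signal acts only on finitely many counting processes $N_j$, without common jumps, whose intensities are
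\begin{equation}\label{rates}
\gamma_j(t)=r_j(t)\exp(-\kappa_j\alpha\cos\theta_t),\qquad\kappa_j=\pm1 .
\end{equation}
The $r_j(t)\ge0$ are bounded predictable functionals of the earlier events and of auxiliary random variables, such as waiting times and the initial state. The output is any functional of the events and these variables. Neither the functionals nor the law of the auxiliary variables depend on $\alpha$ or $\phi$. This class contains the two and three state models and finite networks of them.

We observe the output on $[0,L]$ and take $\phi$ uniformly distributed. With $Z=\int_0^Lx(t)e^{-i\Omega t}dt$ and $X=(Z-\E[Z|\phi])e^{-i\phi}$ we put
\begin{equation}\label{snr}
c=\frac{\E[Ze^{-i\phi}]}{L},\quad S=\frac{\E|X|^2}{L},\quad
\text{SNR}=\frac{2\pi|c|^2}{S}.
\end{equation}
If transients and covariances decay integrably, then as $L\to\infty$ the quantity $2|c|$ becomes the amplitude of the mean output at $\Omega$, and $S$ the two sided spectral density of the background. Eq.~(\ref{snr}) is then the usual SNR, normalized as in \cite{prager,casado}. Our upper bounds hold for each $L$ and need no such decay. We assume throughout that $\E|Z|^2$ is locally bounded as a function of the amplitude, and we leave aside the trivial case $c=0$.

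Let $N=\sum_jN_j$ and let $\nu=\E N(L)/L$ be the activation rate of the driven system. We define
\begin{equation}\label{Q}
Q=\frac{\text{SNR}}{\pi\alpha^2\nu/2},\qquad
\chi=\frac{\alpha\,\partial_\alpha c}{c}.
\end{equation}
The frequency independent result of \cite{prager} reads $Q=1$. The complex slope $\chi$ is $1$ for a linear response and $0$ for a saturated one.

To bound $Q$ we use the likelihood ratio of the driven to the undriven process \cite{bremaud},
\[
\ln\Lambda=-\sum_j\int_0^L\big[\kappa_j\alpha\cos\theta_t\,dN_j+(\gamma_j-r_j)\,dt\big].
\]
In terms of the martingales $dM_j=dN_j-\gamma_jdt$, the real scores $\ell_a=\alpha\partial_\alpha\ln\Lambda$ and $\ell_\phi=\partial_\phi\ln\Lambda$ are given by
\[
\ell_a\mp i\ell_\phi=-\alpha\sum_j\kappa_j\int_0^Le^{\pm i\theta_t}dM_j .
\]
They have mean zero for each $\phi$, and
\begin{equation}\label{fisher}
\E|\ell_a\mp i\ell_\phi|^2=\alpha^2\nu L,\qquad\E\ell_\phi^2=\alpha^2\nu Lp,
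\end{equation}
where $p=\E\int_0^L\sin^2\theta_t\,dN/(\nu L)\le1$. Their correlations with the output are
\begin{equation}\label{identities}
\E[X\ell_\phi]=iLc,\qquad\E[X\ell_a]=L\chi c .
\end{equation}
Indeed, since the scores are centered, $X$ may be replaced by $Ze^{-i\phi}$. For each realization $\Lambda$ is periodic in $\phi$, so
\[
\int_0^{2\pi}e^{-i\phi}\partial_\phi\Lambda\,d\phi=i\int_0^{2\pi}e^{-i\phi}\Lambda\,d\phi .
\]
Multiplying by $Z$ and averaging over the undriven process gives the first identity. Fubini's theorem applies because $\E|Z\ell_\phi|<\infty$. It also gives the second identity in a form integrated over the amplitude. The integrand is continuous, since $Z$ has locally bounded second moments and $\ell_a$ locally bounded fourth moments, which makes $Z\ell_a\Lambda$ uniformly integrable. Hence the identity holds pointwise.

We now have $\E[X(\ell_a\mp i\ell_\phi)]=Lc(\chi\pm1)$ and $\E[X\ell_\phi]=iLc$. The Cauchy-Schwarz inequality and eq.~(\ref{fisher}) yield our first result.

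\medskip\noindent\textbf{Theorem 1.} \emph{For every activated system and all $\alpha,\Omega,L>0$,}
\begin{equation}\label{bound}
Q\le\min\Big\{\frac4{|1+\chi|^2},\ \frac4{|1-\chi|^2},\ 4p\Big\}\le4 .
\end{equation}
\emph{In particular $\text{\rm SNR}\le2\pi\alpha^2\nu$.}\medskip

For $\chi=1$ we recover the linear response limit $Q\le1$. To come close to $4$, a system must saturate and must fire almost only where the signal is steepest.

We next show that the three state model does both. Fix $\alpha>0$, an integer $n\ge1$ and times $0<T_f<T$ such that $nT_f/T$ is not an integer. The last condition is automatic for $n=1$. The system starts at rest. The firing time is $T_f$, and the total time spent in states 2 and 3 is $T+\xi/r_0$. Here $\xi$ is a bounded random variable with a fixed law, mean zero and variance $\sigma^2$, so that $\sigma=0$ means fixed waiting times. We describe the frequency by a real detuning $d$,
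\begin{equation}\label{detuning}
\frac{2\pi n}{\Omega}=T+\frac d{r_0}.
\end{equation}
At $d=1$ the mean cycle time of the undriven system equals $n$ periods. For $n=1$ this is the matching condition of \cite{prager}. We let $L\to\infty$ and then $r_0\to\infty$ at fixed $d$. Up to a change of time unit, this is the limit of long excursions at fixed $r_0$.

We use the signal phase as the time variable, which leaves $Q$ unchanged. The escape rate is then $1/(\eps h)$, and we write
\[
\eps=\Omega/r_0,\qquad h(\psi)=e^{\alpha\cos\psi},\qquad b=h-d .
\]
Below, $\av{\cdot}$ is the average over one period, $\|\cdot\|$ is the supremum norm, and $C$ denotes positive constants independent of $\eps$.

Let $t_k$ be the firing times. The reduced times $\psi_k=t_k-2\pi nk$ form a Markov chain with transition operator $P$. A step consists of a shift by $-\eps\zeta$, where $\zeta=d-\xi$, followed by the waiting time in state 1. Modulo $2\pi$ the transition density has a positive lower bound for each $\eps$. By Doeblin's theorem \cite{meyn} there is a unique invariant law $\mu$ on the circle, and $PV-V=g$ has a bounded periodic solution for every bounded periodic $g$ with $\mu(g)=0$.

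For $U(\psi)=\lambda\psi+V(\psi)$ with $V$ bounded and periodic, set
\[
\mathcal AU=PU-U+2\pi n\lambda,\qquad\Gamma U=P|U|^2-|PU|^2 .
\]
These periodic functions are the conditional mean and variance of $U(t_{k+1})-U(t_k)$ given $t_k$. For $U=\psi$ the first is the mean interspike interval $\tau=2\pi n+O(\eps)$, and in general $\mu(\mathcal AU)=\lambda\mu(\tau)$. Every bounded periodic $f$ has the form $\mathcal AU$, with
\begin{equation}\label{poisson}
\lambda=\mu(f)/\mu(\tau),\qquad PV-V=f-\lambda\tau .
\end{equation}
If $N$ firings fall into the observation window, then
\[
\sum_{k\le N}f(t_k)=U(t_{N+1})-U(t_1)-M,
\]
where $M$ is a stopped martingale with $\E|M|^2=\E\sum_{k\le N}\Gamma U(t_k)$. Moreover $U(t_{N+1})-U(t_1)=\lambda L+O(1)$ in mean square, uniformly in $\phi$. The sum therefore has mean $\lambda L+O(1)$, and $f=1$ shows that $\nu\to1/\mu(\tau)$. Applying the formula for the mean to $\Gamma U$, we find the variance $L\nu\,v(f)^2+o(L)$, where
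\[
v(f)^2=\mu(\Gamma U).
\]
In particular $v$ is a seminorm. For $f=e^{-i\psi}$, the variable $Ze^{-i\phi}$ is a constant multiple of the sum, up to a bounded term. The constant is proportional to $1-e^{-i\Omega T_f}$ and is nonzero for large $r_0$. Hence for $L\to\infty$
\begin{equation}\label{Qv}
Q=\frac{4\,|\mu(e^{-i\psi})|^2}{\alpha^2\,v(e^{-i\psi})^2}.
\end{equation}

To evaluate this we expand $P$. Let $RU(\psi)$ be the mean of $U$ at the next firing of a system that is at rest at time $\psi$. Then $PU(\psi)=\E\,RU(\psi-\eps\zeta)$, and partial integration gives $RU=U+\eps R(hU')$. The waiting time is dominated by an exponential variable of mean $\eps e^\alpha$. Iteration and Taylor's formula therefore give, for every $q$,
\begin{equation}\label{expansion}
PU-U=\sum_{j=1}^q\eps^j\mathcal D_jU+O(\eps^{q+1}).
\end{equation}
This holds locally uniformly for smooth $U$ whose derivatives grow at most polynomially. The operator $\mathcal D_j$ contains derivatives of orders $1$ to $j$ with smooth periodic coefficients, and
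\begin{align}
\mathcal D_1U&=bU',\nonumber\\
\mathcal D_2U&=bh'U'+\tfrac12(h^2+\sigma^2+b^2)U'',\label{D2}\\
\Gamma U&=\eps^2(h^2+\sigma^2)|U'|^2+O(\eps^3).\label{Gamma}
\end{align}
We call the case $e^{-\alpha}<d<e^\alpha$ \emph{locked}. The drift $b$ then has a stable simple zero $\psi_*\in(0,\pi)$, with $\alpha\cos\psi_*=\ln d$, and an unstable one at $-\psi_*$. We call the case $d\notin[e^{-\alpha},e^\alpha]$ \emph{running}. Then $b$ has no zero, and we put $\psi_*=0$. The two edges $d=e^{\pm\alpha}$ are treated last.

We will solve $\mathcal AU=f$ approximately and need two estimates to control the error. The first is that, in both cases, every bounded periodic $\rho$ satisfies
\begin{equation}\label{crude}
v(\rho)^2\le C\eps^{-2}\|\rho\|\,\mu(|\rho|).
\end{equation}
To prove it let $\beta=1+\sup|\zeta|$, let $B$ be the set of points within distance $\beta\eps$ of $\psi_*+2\pi\mathbb Z$, and let $I=[\psi_*-2\pi,\psi_*]$. Take $V_1=(\psi+\psi_*)^2$ in the locked case and $V_1=\psi\operatorname{sign}b$ in the running case. Since $bV_1'\ge0$ on $I$, eqs.~(\ref{expansion}) and (\ref{D2}) give $PV_1-V_1\ge\eps^2/C$ there. The overshoot at the exit from $I\setminus B$ has an exponential tail, so by optional stopping the mean exit time is at most $C\eps^{-2}$.

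An exit to the left lands in $B$, since backward steps are shorter than $\beta\eps$. During an exit to the right the system is at rest at some time in $[\psi_*-\beta\eps,\psi_*]$. From the first such time it fires inside $B$ with probability at least $1-\exp(-\beta e^{-\alpha})$. Repeating the attempt, we see that the mean time to reach $B$ is at most $H=C\eps^{-2}$ from every starting point.

From any point of $B$, with probability at least $p_0=\exp(-4\beta e^\alpha)$, the next rest period covers $\psi_*+2\beta\eps$ modulo $2\pi$. On this event the law of the next firing phase does not depend on the starting point. A real bounded periodic solution of $PV-V=g$ thus satisfies
\begin{align*}
\osc V&\le\osc_BV+2H\|g\|,\\
\osc_BV&\le2\|g\|+(1-p_0)\osc V,
\end{align*}
where $\osc=\sup-\inf$. It follows that $\osc V\le C\eps^{-2}\|g\|$.

We apply this to the real and imaginary parts of eq.~(\ref{poisson}) with $f=\rho$. There $g=\rho-\lambda\tau$ obeys $\|g\|\le C\|\rho\|$ and $\mu(|g|)\le2\mu(|\rho|)$. After subtracting a constant we have $\|V\|\le C\eps^{-2}\|\rho\|$, and invariance of $\mu$ gives
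\[
\mu(\Gamma V)=\mu(|V|^2-|PV|^2)\le2\|V\|\,\mu(|g|).
\]
Since $\Gamma U\le2\Gamma V+C|\lambda|^2$ and $|\lambda|\le C\mu(|\rho|)$, this proves eq.~(\ref{crude}).

The second estimate concerns the locked case. For every small closed arc $J$ centered at $\psi_*$,
\begin{equation}\label{concentration}
\mu(J^c)=O(\eps^3).
\end{equation}
Put $z=\psi-\psi_*$. Choose a smooth periodic $V_2$ that equals $z^8$ on $J$ and $\text{const}-(\psi+\psi_*)^2$ near $-\psi_*$, with $bV_2'<0$ except at $\pm\psi_*$. Outside $J$ we have $PV_2-V_2\le-\eps^2/C$. Near $-\psi_*$ this comes from the second derivative in eq.~(\ref{D2}), because $\eps b(1+\eps h')V_2'\le0$. Elsewhere it comes from the drift. On $J$, eq.~(\ref{expansion}) and Young's inequality give
\[
PV_2-V_2\le-\frac{\eps z^8}C+C\sum_{j=2}^8\eps^j|z|^{8-j}+C\eps^9\le C'\eps^5 .
\]
Now $\mu(PV_2-V_2)=0$ implies eq.~(\ref{concentration}). In the running case we let $J$ be the whole circle.

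For smooth periodic $f$ we now construct a perturbed test function \cite{kushner}, $U=\sum_{j=0}^3\eps^{j-1}U_j$. The $U_j'$ are to be smooth and periodic with means $\lambda_j$, where $\lambda_0=0$ and $U_3=\lambda_3\psi$. By eq.~(\ref{expansion}), $\mathcal AU=f+O(\eps^3)$ on $J$ provided that there
\begin{equation}\label{recursion}
bU_j'+2\pi n\lambda_{j+1}=F_j,\qquad j=0,1,2,
\end{equation}
with $F_0=f$ and $F_j=-\sum_{i<j}\mathcal D_{j-i+1}U_i$ for $j\ge1$.

These equations can be solved in turn. In the locked case we take $2\pi n\lambda_{j+1}=F_j(\psi_*)$. As the zero of $b$ is simple, eq.~(\ref{recursion}) defines a smooth $U_j'$ near $J$, which we extend periodically with the prescribed mean $\lambda_j$. In the running case we take
\[
2\pi n\lambda_{j+1}=\frac{\av{F_j/b}-\lambda_j}{\av{1/b}},
\]
which also gives $U_j'$ the mean $\lambda_j$.

The error $\rho=\mathcal AU-f$ is $O(1)$ everywhere, because $\lambda_0=0$, and $O(\eps^3)$ on $J$. Eqs.~(\ref{concentration}) and (\ref{crude}) give $\mu(|\rho|)=O(\eps^3)$ and $v(\rho)^2=O(\eps)$. Since $\mu(\mathcal AU)=(\lambda_1+O(\eps))\mu(\tau)$, we obtain for every smooth periodic $f$
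\[
\mu(f)\to\mu_0(f)=
\begin{cases}f(\psi_*)&\text{(locked)},\\
\av{f/b}/\av{1/b}&\text{(running)}.\end{cases}
\]
Also $|v(f)-v(\mathcal AU)|\le v(\rho)\to0$, so that eq.~(\ref{Gamma}) yields
\begin{equation}\label{vlimit}
v(f)^2\to\mu_0\Big((h^2+\sigma^2)\Big|\frac{f-\mu_0(f)}b\Big|^2\Big).
\end{equation}
In the locked case the quotient at $\psi_*$ means $f'/b'$, and $b'(\psi_*)=-\alpha d\sin\psi_*$.

At the edges $b$ has one sign and a double zero at $0$ or $\pi$. Invariance and eq.~(\ref{expansion}) give $\mu(bU')=O(\eps)$ for smooth periodic $U$. Take $U'=1-\omega$, where $\omega$ is a smooth bump of mean one, supported within $\delta$ of the zero, with $0\le\omega\le C/\delta$. Then $|b\omega|\le C\delta$, so $\limsup\mu(|b|)\le C\delta$ for every small $\delta$. Thus $\mu$ concentrates at the zero and $p=\mu(\sin^2\psi)\to0$. Theorem 1 gives $Q\to0$. Together with eqs.~(\ref{Qv}) and (\ref{vlimit}) this determines the resonance line.

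\medskip\noindent\textbf{Theorem 2.} \emph{Consider the three state model specified before eq.~(\ref{detuning}), with any fixed $\alpha>0$ and $d\in\mathbb R$. Let $L\to\infty$ and then $r_0\to\infty$. For $e^{-\alpha}\le d\le e^\alpha$,}
\begin{equation}\label{inside}
Q\to\frac{4d^2}{d^2+\sigma^2}\Big[1-\Big(\frac{\ln d}\alpha\Big)^2\Big].
\end{equation}
\emph{For all other $d$, with $m=\av{b^{-1}\cos\psi}/\av{b^{-1}}$,}
\begin{equation}\label{outside}
Q\to\frac{4m^2\av{b^{-1}}}{\alpha^2\av{b^{-3}(h^2+\sigma^2)(1-2m\cos\psi+m^2)}} .
\end{equation}
\emph{In particular $Q\to4$ for $\sigma=0$ and $d=1$. The constant in Theorem 1 is therefore optimal at every amplitude.}\medskip

For fixed waiting times the SNR has its maximum exactly at the matching condition and falls to zero at both edges of the locking range. The relative width of this range in frequency is asymptotically $2\sinh\alpha/(r_0T)$. Inside it the limiting response is proportional to $e^{-i\psi_*}$ and has slope $\chi=-i\cot\psi_*$. With this slope all three bounds in eq.~(\ref{bound}) equal $4\sin^2\psi_*$, which is the right side of eq.~(\ref{inside}). The excess over linear response also survives jitter in the refractory time, since at $d=1$ the limit $4/(1+\sigma^2)$ exceeds one for $\sigma^2<3$.

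As an example take $\sigma=0$ and $d=1+\alpha u$, and let $\alpha\to0$ after the limits of Theorem 2. For $|u|>1$ one has $m\to u-\operatorname{sign}(u)\sqrt{u^2-1}$, and the averages are elementary. The line becomes
\[
Q=\begin{cases}4(1-u^2),&|u|<1,\\
2(u^2-1)\big(1-\sqrt{1-u^{-2}}\big),&|u|>1.\end{cases}
\]
Its wings tend to the flat value $Q=1$ of \cite{prager}, while its center is four times higher. The limits of weak signal and of long excursions do not commute.

We turn to the gain. The input is now
\[
dy=A\,s(\theta_t)\,dt+\sqrt{2D}\,dW,
\]
where $W$ is a Wiener process. The waveform $s$ is real, $2\pi$ periodic and square integrable, with Fourier coefficients $s_k$ and $s_1\ne0$. The output is any functional of $y$ on $[0,L]$ and of independent internal randomness, neither of which involves $A$ or $\phi$ explicitly. This covers Langevin models in which signal and noise enter as a sum. The input SNR is $\pi A^2|s_1|^2/D$, and the gain $G$ is the SNR of eq.~(\ref{snr}) divided by this value. The slope is $\chi=A\partial_Ac/c$. We put $\av{s'^2}=\sum_kk^2|s_k|^2$, which may be infinite.

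By the Cameron-Martin formula,
\[
\ln\Lambda=\frac1{2D}\int_0^L\Big[As(\theta_t)\,dy-\frac{A^2}2s(\theta_t)^2dt\Big].
\]
If $\av{s'^2}<\infty$, the stochastic Fubini theorem provides a version that is absolutely continuous in $\phi$. The scores are
\[
\ell_a=\frac A{\sqrt{2D}}\int_0^L\!s(\theta_t)dW,\quad
\ell_\phi=\frac A{\sqrt{2D}}\int_0^L\!s'(\theta_t)dW,
\]
and eq.~(\ref{identities}) holds with the same proof. Because $\phi$ is uniform, their variances are $A^2L\av{s^2}/(2D)$ and $A^2L\av{s'^2}/(2D)$. They are orthogonal, since $\av{ss'}=0$. Bessel's inequality for $X$ gives
\begin{equation}\label{noise}
S\ge\frac{2D|c|^2}{A^2}\Big(\frac1{\av{s'^2}}+\frac{|\chi|^2}{\av{s^2}}\Big).
\end{equation}
If $\av{s'^2}=\infty$, the same inequality follows from $\ell_a$ alone.

To show that eq.~(\ref{noise}) cannot be improved, fix $A$ and a complex number $\chi_0$. Let $\tilde s$ be the Fourier sum of $s$ of degree $K\ge1$, and let $T_w$ be a multiple of the period. A bank of linear filters produces the trigonometric polynomial
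\[
Y_t(\psi)=\frac1{T_w}\int_{t-T_w}^t\sum_{|k|\le K}e^{ik(\psi+\Omega(t-t'))}\,dy(t').
\]
It equals $A\tilde s(\cdot+\theta_t)+n_t$. The Gaussian part satisfies
\[
\av{n_t\,f(\cdot+\theta_t)}=\frac{\sqrt{2D}}{T_w}\int_{t-T_w}^tf(\theta_{t'})\,dW
\]
for every trigonometric polynomial $f$ of degree at most $K$.

Since $s_1\ne0$, the polynomials $a\tilde s(\cdot+\theta)$ with $a>0$ form an embedded surface. The least squares fit $(\hat a,\hat\theta)$ to this surface is smooth near the closed curve $a=A$. Let $\Phi$ be a smooth function of compact support that equals $\Re\{[1+\chi_0(\hat a/A-1)]e^{i\hat\theta}\}$ near this curve. We take $x(t)=\Phi(Y_t)$ for $t\ge T_w$, and zero before. The two tangent vectors of the surface are orthogonal, so Taylor's formula gives
\begin{align*}
x(t)={}&\cos\theta_t+\Re\Big[\frac{e^{i\theta_t}}{T_w}\int_{t-T_w}^t\!g(\theta_{t'})\,dW\Big]
+O(\|n_t\|^2),\\
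g={}&\frac{\sqrt{2D}}A\Big(\frac{\chi_0\tilde s}{\av{\tilde s^2}}+\frac{i\tilde s'}{\av{\tilde s'^2}}\Big).
\end{align*}
The integral of $e^{-2i\theta_t}$ over a window vanishes. Up to boundary terms the second summand therefore contributes $\frac12\int g\,dW$ to $Ze^{-i\phi}$. The remainder has mean $O(T_w^{-1})$ and variance $O(T_w^{-2})$. Given $\phi$, its values at times more than $T_w$ apart are independent, so its contribution has variance $O(L/T_w)$.

Letting $L\to\infty$ and then $T_w\to\infty$, we get $c\to1/2$ and $S\to\av{|g|^2}/4$. Differentiating $\E\Phi(Y_t)$ with respect to the input amplitude, with $\Phi$ held fixed, gives $A\partial_Ac\to\chi_0/2$ by dominated convergence. This is equality in eq.~(\ref{noise}) with $\tilde s$ in place of $s$. Finally we let $K\to\infty$.

\medskip\noindent\textbf{Theorem 3.} \emph{For a periodic signal with $s_1\ne0$ in Gaussian white noise, and all $A,D,\Omega,L>0$, every system of the above kind obeys}
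\begin{equation}\label{gain}
G\le\frac1{|s_1|^2}\Big(\frac1{\av{s'^2}}+\frac{|\chi|^2}{\av{s^2}}\Big)^{-1}.
\end{equation}
\emph{For every complex $\chi_0$ there are causal, time invariant systems of finite memory whose long time slopes tend to $\chi_0$ and whose gains tend to the right side at $\chi_0$. Consequently}
\begin{equation}\label{sup}
\sup G=2\sum_{k\ge1}k^2\frac{|s_k|^2}{|s_1|^2}.
\end{equation}\medskip

For a harmonic signal eq.~(\ref{gain}) reads
\[
G\le\frac2{1+|\chi|^2}\le2 .
\]
For real $\chi$ the middle expression is the classical strong signal gain of a band-pass power law device \cite{davenport}, on which the construction above is modeled. Theorem 3 shows that no dynamics and no memory can do better, at any input SNR. A gain above one requires $|\chi|<1$, so the spectral power amplification $4|c|^2/A^2$ must decrease with the amplitude. For rectangular pulses the sum in eq.~(\ref{sup}) diverges. The gain of about $8.6$ computed for such pulses in \cite{casado} thus cannot be reached with a harmonic signal in any system of this class.

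In conclusion, nonlinear response to a harmonic signal can exceed the linear limits on the SNR, but only by fixed factors. The factor is four for modulated Kramers rates, at a given activation rate, and two for additive Gaussian white noise. Both are optimal at every amplitude. The first is approached by the three state model with long fixed waiting times, at the matching of time scales. The second is approached by filters followed by a static nonlinearity. The best gain within a narrower class, such as overdamped double wells, is not determined here.

\end{document}
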